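\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\bf Optimal Zeroth-order Rates for Stochastic Distributed Nonconvex Optimization with Fractional or No Uniform Noise Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

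\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents that minimize an average of smooth nonconvex stochastic costs on $\R^p$ from function values, in $T$ iterations. The standard rate $\cO(\sqrt{p/(nT)})$ for the squared gradient norm assumes that the variance of the gradient noise is bounded everywhere. We assume only a uniformly bounded moment of order $\beta\in[0,1]$, where $\beta=0$ means no uniform bound, and a moment of order $\alpha\in(1,2]$ at the starting point. The local costs need not be similar. Let $\kappa=p/(nT)$. Up to a network term of order $1/T$, our algorithm has rate $\kappa^{1/(3-\beta)}+\kappa^{2-2/\alpha}$ with two function values per sample, and $\kappa^{2/(4-\beta)}+\kappa^{2-2/\alpha}$ with four. We prove matching lower bounds without logarithmic gaps, in high dimension for two values and in every dimension for four. Thus the first moment is the exact threshold for the standard rate with two values, and no uniform noise bound is needed with four.
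\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i}[F_i(x,\xi_i)].
\end{equation}
Agent $i$ observes zeroth-order (ZO) information, namely values of the smooth and possibly nonconvex function $F_i(\cdot,\xi_i)$, and exchanges messages with its neighbors in a graph. Most guarantees for \eqref{eq:problem} require the variance of $\nabla F_i(x,\xi_i)$ to be bounded uniformly in $x$. This excludes heavy tails. It also excludes noise that grows with $x$, as in least squares. We determine how the attainable rate changes as this requirement is weakened and finally removed.

Our starting point is Theorem~1 of Zhang and Bailey \cite{ZB}, on a powerball version of the coordinate method in \cite{zodiac}. For smooth samples, bounded variance and similar local costs, it states the rate $\cO(\sqrt{p/(nT)}+n/T)$. Yi et al.\ \cite{Yi} obtain the same leading term, as does the later anchored powerball method \cite{zoom}. Wang et al.\ \cite{Wang} replace similarity by lower bounds on the local costs and let the variance grow with $\|\nabla f_i\|^2$. With bounded variance and more evaluations per sample, variance reduction gives the exponent $2/3$, both centrally \cite{Ji} and over networks \cite{Chen}.

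Known rates deteriorate without a variance bound. Under a uniform moment of order $\alpha\in(1,2]$, the ZO method of \cite{LiuLuo} reaches gradient norm $\epsilon$ with $\cO(p^{\alpha/(2\alpha-2)}\epsilon^{-(3\alpha-2)/(\alpha-1)})$ queries; see also \cite{Bakkali}. With gradients, Fradin et al.\ \cite{Fradin} improve \cite{LZZ} to $\cO(\epsilon^{-2-\alpha/(2\alpha-2)}+\epsilon^{-\alpha/(\alpha-1)})$, and prove a matching lower bound under mean-square smoothness. Moments of order at most one have been treated under symmetry-type conditions \cite{Puchkin,Kornilov}. If the variance grows quadratically with the distance from the start, first-order methods achieve $\epsilon^{-6}$, or $\epsilon^{-4}$ with variance reduction; see \cite{UFH} and its references. These two exponents agree with our endpoint $\beta=0$. Joint ZO lower bounds in dimension and accuracy appear in \cite{XY,balls}. The bound $\Omega(p\epsilon^{-4})$ of \cite{XY} holds under arbitrary reuse of samples, so it does not separate two evaluations from four, and we do not use it.

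We make three contributions.
\begin{enumerate}
\item We obtain the rates $\sqrt{p/(nT)}$ and $(p/(nT))^{2/3}$ from a uniform \emph{first} moment, without symmetry or similarity. A moment of order $4/3$, respectively $3/2$, is needed at the starting point only. For a uniform moment of order $3/2$, for example, the leading query count drops from $p^{3/2}\epsilon^{-5}$ to $p\epsilon^{-4}$ with two values per sample and to $p\epsilon^{-3}$ with four.
\item We give rates for every uniform moment of order $\beta\in[0,1]$ (Theorem~\ref{thm:upper}). With four values per sample, the leading rate of \cite{ZB} survives the removal of both its uniform variance bound and its similarity assumption.
\item We prove that these rates are optimal among randomized methods (Theorem~\ref{thm:lower}). In particular, with two values per sample, no moment of order $\beta<1$ suffices for the rate of \cite{ZB}.
\end{enumerate}
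Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} presents and analyzes the algorithm, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. Two longer proofs are in the appendix.

\medskip\noindent{\bf Notations}: $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm, $\med$ for the median of three numbers, and $\Pi_{\cX}$ for the projection onto $\cX$. We set $a^0=1$ for all $a\ge0$. The letter $C$ denotes an absolute constant that may change between occurrences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Theory}
The agents are the vertices of a fixed undirected graph $\mathcal G$ of diameter $D$. In one iteration each agent may send one vector in $\R^p$ to each neighbor. If $\mathcal G$ is connected, summing along a breadth-first spanning tree and broadcasting the result gives every agent the exact average of $n$ local vectors within $2D\le 2(n-1)$ iterations.

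\subsection{Smooth Function}
A function is $L$-smooth if its gradient is $L$-Lipschitz. Suppose that $F_i(x,\cdot)$ is integrable for every $x$ and that $F_i(\cdot,\xi)$ is almost surely $L$-smooth. Taking expectations in
\[
|F_i(x+a,\xi)-F_i(x,\xi)-\ip{\nabla F_i(x,\xi)}{a}|\le L\|a\|^2/2
\]
shows that $\nabla f_i=\E\nabla F_i$, so $f_i$ is $L$-smooth. The \emph{noise} $N_i(x,\xi)=\nabla F_i(x,\xi)-\nabla f_i(x)$ is therefore $2L$-Lipschitz in $x$.

\subsection{Gradient Approximation}
\begin{definition}
In each iteration of an \emph{$m$-point method}, each agent chooses $m$ points, using its past information and random choices. It then receives the values of $F_i(\cdot,\xi)$ at these points for one fresh independent sample $\xi$.
\end{definition}

A \emph{probe} of agent $i$ consists of a uniform $u\in\{-1,1\}^p$ and three samples $\xi^1,\xi^2,\xi^3$, all independent. It takes three iterations. Define
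\begin{equation}\label{eq:probe}
Y^l_\delta(x)=\frac{F_i(x+\delta u,\xi^l)-F_i(x,\xi^l)}{\delta},\quad
M_\delta=\med(Y^1_\delta,Y^2_\delta,Y^3_\delta),\quad Z_\delta=Y^1_\delta-M_\delta .
\end{equation}
The symbols $Y^l,M,Z$ denote the limits as $\delta\to0$. Thus $Y^l(x)=\ip{u}{\nabla F_i(x,\xi^l)}$ and
\begin{equation}\label{eq:split}
\E[uM(x)]+\E[uZ(x)]=\nabla f_i(x).
\end{equation}
Medians are used in \cite{Puchkin,Kornilov} to obtain finite variance. Our noise is not symmetric, so the median is biased and we must also estimate the second term of \eqref{eq:split}.

We use the following standard facts, the last two being the inequalities of Hoeffding and Bessel:
\begin{equation}\label{eq:rad}
\begin{gathered}
\E\ip ua^2=\|a\|^2,\qquad \E\ip ua^4\le3\|a\|^4,\\
\Pr(|\ip ua|>t)\le2e^{-t^2/(2\|a\|^2)},\qquad \|\E[u\phi]\|^2\le\E\phi^2 .
\end{gathered}
\end{equation}

\subsection{Soft-threshold Term}
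Let $S_t(z)=\sgn(z)(|z|-t)_+$ and $\clip_t(z)=z-S_t(z)$. Both maps are $1$-Lipschitz. For $\tau>0$, the increments $S_{a\tau}(z)-S_{(a+1)\tau}(z)$, $a=0,1,\dots$, have the sign of $z$, have size at most $\tau$, and add up to $z$. Hence
\begin{equation}\label{eq:slices}
\sum_{a\ge0}\big(S_{a\tau}(z)-S_{(a+1)\tau}(z)\big)^2\le\tau|z| .
\end{equation}
The algorithm uses one increment per step, so its variance is governed by a first moment.

\subsection{Assumptions}
All agents start at a common point $x_0$. The constants below are positive and known.

\begin{assumption}\label{as:graph}
$\mathcal G$ is connected.
\end{assumption}
\begin{assumption}\label{as:gap}
With $f^*=\inf f$, we have $f(x_0)-f^*\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x_0)\|^2\le G_0^2$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Each $F_i(\cdot,\xi_i)$ is almost surely $L$-smooth.
\end{assumption}
\begin{assumption}\label{as:noise}
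For some $\alpha\in(1,2]$ and $\beta\in[0,1]$, and all $i\in[n]$,
\[
\E\|N_i(x_0,\xi_i)\|^\alpha\le\sigma_0^\alpha,\qquad \sup_{x\in\R^p}\E\|N_i(x,\xi_i)\|^\beta\le\sigma^\beta .
\]
\end{assumption}

The first three assumptions follow from those of \cite{ZB}. The variance bound in \cite{ZB} implies Assumption~\ref{as:noise} with $\alpha=2$ and $\beta=1$. For $\beta=0$ the second inequality is void.

\emph{From now on $L=\Delta=1$.} This loses no generality: replacing $F_i(x,\xi)$ by $F_i(\sqrt{\Delta/L}\,x,\xi)/\Delta$ divides all gradients, and hence $\sigma,\sigma_0,G_0$, by $\sqrt{L\Delta}$.

\section{Algorithm}\label{sec:alg}

\subsection{Algorithm Description}
An \emph{epoch} has stages $k=0,\dots,K-1$. Each agent draws $KB$ fresh probes at stage $0$ and $B$ at every later stage. Let $\cA_{i,k}$ denote the average over the probes of agent $i$ at stage $k$. Stage $0$ evaluates its probes at $x_0$. Stage $k\ge1$ evaluates them at $x_k$ and $x_k'$, where
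\[
x'_k=x_k\quad\text{(Option 1, two-point)},\qquad x'_k=x_{k-1}\quad\text{(Option 2, four-point)}.
\]
Set $m_{i,0}=y_{i,0}=\cA_{i,0}[uM_\delta(x_0)]$. The first two updates below apply for $k\ge1$, and the last two for $k\ge0$:
\begin{subequations}\label{eq:alg}
\begin{align}
y_{i,k}&=c_{i,k}+\cA_{i,k}\big[u\big(M_\delta(x_k)-\ip u{c_{i,k}}\big)\big],\\
m_{i,k}&=\theta y_{i,k}+(1-\theta)\Big(m_{i,k-1}+\cA_{i,k}\big[u\big(M_\delta(x_k)-M_\delta(x'_k)\big)\big]\Big),\label{eq:m}\\
z_{i,k}&=\cA_{i,0}\big[uS_{k\tau}(\clip_{\tau_0}Z_\delta(x_0))\big]\nonumber\\
&\quad+\sum_{t=1}^k\cA_{i,t}\Big[u\Big(S_{(k-t)\tau}(Z_\delta(x_t))-S_{(k-t+1)\tau}(Z_\delta(x'_t))\Big)\Big],\label{eq:z}\\
g_k&=\frac1n\sum_{i=1}^n(m_{i,k}+z_{i,k}),\qquad x_{k+1}=\Pi_{\cX}(x_k-\eta g_k).\label{eq:x}
\end{align}
\end{subequations}
The vector $c_{i,k}$ is a control variate. We choose it, together with a number $P$, in one of two ways.
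\begin{itemize}
\item \emph{General costs:} $c_{i,k}=y_{i,k-1}$ and $P=p$.
\item \emph{Similar costs:} if $\|\nabla f_i-\nabla f\|\le\sigma_0$ everywhere for all $i$, one may take $c_{i,k}=g_{k-1}$ and $P=p/n$.
\end{itemize}

The control variate is in the spirit of \cite{sega}. Update \eqref{eq:m} is the recursive momentum of \cite{storm}, and the first term of \eqref{eq:z} is a truncated mean \cite{BCL}. Saving clipped mass for later steps appears in \cite{uclip}. In \eqref{eq:z} each observation is released separately: its age sets a soft threshold, where momentum would apply a geometric discount.

With $\kappa=p/(nT)$, define
\begin{equation}\label{eq:eps}
\varepsilon(T)=\sigma_0^2\kappa^{2-\frac2\alpha}+G_0^2\kappa+\frac{80P+2D}{T}+
\begin{cases}
(\sigma^{2\beta}\kappa)^{\frac1{3-\beta}}+\sigma_0\kappa^{\frac12},&\text{Option 1},\\[2pt]
(\sigma^{\beta}\kappa)^{\frac2{4-\beta}}+(\sigma_0\kappa)^{\frac23},&\text{Option 2}.
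\end{cases}
\end{equation}
An epoch with real budget $T'$ and $\varepsilon=\varepsilon(T')\le1/14$ uses
\begin{equation}\label{eq:par}
\begin{gathered}
B=\lceil T'\varepsilon\rceil,\quad K=\Big\lfloor\frac{T'}{7B}\Big\rfloor,\quad \lambda=\frac p{nB},\quad\eta=\frac1{400},\quad 0<\delta\le\tfrac13(Kp)^{-3/2},\\
\cX=\{x:\|x-x_0\|\le\tfrac12\varepsilon^{-1/2}\},\qquad\bar\sigma=\sigma_0+\sigma^\beta\varepsilon^{-(1-\beta)/2},\\
\theta=1\ \text{(Option 1)},\quad\theta=\lambda\ \text{(Option 2)},\quad\tau=\theta\bar\sigma,\quad\tau_0=2\sigma_0(K/\lambda)^{1/\alpha}.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Distributed ZO method with soft-threshold memory}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0$, $T$, and Option 1 or 2.
\FOR{epoch $j=1,2,\dots$}
\STATE Set $T'=2^{-j}T$. If $\varepsilon(T')>1/14$, \textbf{output} $\hat x=x_0$ and stop.
\STATE Set the parameters by \eqref{eq:par} and start from $x_0$.
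\FOR{$k=0,\dots,K-1$}
\STATE Each agent draws its probes and computes $y_{i,k},m_{i,k},z_{i,k}$.
\STATE The agents compute $g_k$ on the spanning tree and update by \eqref{eq:x}.
\ENDFOR
\STATE Call the epoch \emph{successful} if $x_k-\eta g_k\in\cX$ for all $k<K$. If it is, \textbf{output} a uniformly chosen $\hat x\in\{x_0,\dots,x_{K-1}\}$ and stop. The root draws the index and attaches it to its last broadcast.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:graph}--\ref{as:noise}, for every $T\ge1$, Algorithm~\ref{alg:main} stops within $T$ iterations, all agents output the same point $\hat x$, and
\[
\E\|\nabla f(\hat x)\|^2\le6\cdot10^5\,\varepsilon(T),\qquad \E f(\hat x)-f^*\le4 .
\]
In particular, for fixed $\sigma,\sigma_0,G_0$ and $nT\ge p$,
\[
\E\|\nabla f(\hat x)\|^2=\cO\Big(\Big(\frac p{nT}\Big)^{a}+\Big(\frac p{nT}\Big)^{2-\frac2\alpha}+\frac{P+D}T\Big),\qquad
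a=\begin{cases}\frac1{3-\beta},&\text{Option 1},\\[2pt] \frac2{4-\beta},&\text{Option 2}.\end{cases}
\]
\end{theorem}

The proof rests on four lemmas about a single epoch. The first reduces every $\beta$ to a first moment.

\begin{lemma}\label{lem:first}
For all $x\in\cX$ and $i\in[n]$, $\E\|N_i(x,\xi)\|\le\bar\sigma$.
\end{lemma}
\begin{proof}
Since $N_i$ is $2$-Lipschitz, $\|N_i(x,\xi)\|\le\|N_i(x_0,\xi)\|+\min\{\|N_i(x,\xi)\|,\varepsilon^{-1/2}\}$. Apply $\min\{a,b\}\le a^\beta b^{1-\beta}$ and Assumption~\ref{as:noise}.
\end{proof}

\begin{lemma}\label{lem:median}
For a probe of agent $i$, let $\mu_i(x)=\E[uM(x)]$. For $x,x'\in\cX$ and $c\in\R^p$,
\begin{gather}
\E(M(x)-\ip uc)^2\le\min\big\{3\bar\sigma^2+\|\mu_i(x)-c\|^2,\ 6\bar\sigma^2+2\|\nabla f_i(x)-c\|^2\big\},\label{eq:med1}\\
\|\mu_i(x)-\mu_i(x')\|^2\le\E(M(x)-M(x'))^2\le3\|x-x'\|^2.\label{eq:med2}
\end{gather}
At $x=x_0$, \eqref{eq:med1} also holds with $\sigma_0$ in place of $\bar\sigma$.
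\end{lemma}
\begin{proof}
Let $W_l=\ip u{N_i(x,\xi^l)}$, so that $M(x)-\ip u{\nabla f_i(x)}=\med(W_1,W_2,W_3)$. Two of the $|W_l|$ are at least the absolute value of this median. Its square is thus at most $|W_1W_2|+|W_1W_3|+|W_2W_3|$. By Cauchy--Schwarz in $u$, independence of the samples and Lemma~\ref{lem:first}, each product has mean at most $\bar\sigma^2$, and at most $\sigma_0^2$ if $x=x_0$. This gives the second bound in \eqref{eq:med1}. The first follows because $\ip u{\mu_i(x)}$ is the orthogonal projection of $M(x)$ onto the span of the coordinates of $u$.

For \eqref{eq:med2}, use $|M(x)-M(x')|\le\max_l|Y^l(x)-Y^l(x')|$ and \eqref{eq:rad}.
\end{proof}

\begin{lemma}\label{lem:soft}
Fix an agent and $x,x'\in\cX$, and let $X_a=S_{a\tau}(Z(x))-S_{a\tau}(Z(x'))$. There are numbers $w_1\ge w_2\ge\dots\ge0$ with $\sum_{a\ge1}w_a\le12/\theta$ such that, for all $a\ge1$,
\[
\E X_a^2\le10\,w_a\|x-x'\|^2,\qquad\|\E[uX_a]\|\le\sqrt{10}\,w_a\|x-x'\| .
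\]
\end{lemma}
\begin{proof}
We have $Z=\med(0,Y^1-Y^2,Y^1-Y^3)$. Hence
\begin{equation}\label{eq:ZA}
|Z(x)|\le|\ip u{A(x)}|,\qquad A(x)=N_i(x,\xi^1)-N_i(x,\xi^2).
\end{equation}
Also $|Z(x)-Z(x')|$ is at most the maximum of two quantities $|\ip ub|$, where $b$ depends only on the samples and $\|b\|\le2\|x-x'\|$. Write $\E_u$ and $\Pr_u$ for conditioning on the samples. Then $\E_u(Z(x)-Z(x'))^4\le96\|x-x'\|^4$.

The variable $X_a$ vanishes unless $\max\{|Z(x)|,|Z(x')|\}>a\tau$. Let $\pi_a$ be the $\Pr_u$-probability of this event. Cauchy--Schwarz and Bessel's inequality give
\[
\|\E_u[uX_a]\|^2\le\E_uX_a^2\le10\|x-x'\|^2\pi_a^{1/2}.
\]
Both claims follow with $w_a=\E\pi_a^{1/4}$, which is nonincreasing. By \eqref{eq:ZA} and Hoeffding's inequality,
\[
\sum_{a\ge1}\pi_a^{1/4}\le\sum_{v\in\{x,x'\}}\frac{2^{1/4}}\tau\int_0^\infty e^{-t^2/(8\|A(v)\|^2)}dt\le\frac3\tau\big(\|A(x)\|+\|A(x')\|\big).
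\]
By Lemma~\ref{lem:first}, the right side has mean at most $12\bar\sigma/\tau=12/\theta$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $d_k=\|x_k-x_{k-1}\|$, $\cD=\sum_{k=1}^K\E d_k^2$ and $\cE=\sum_{k=0}^{K-1}\E\|g_k-\nabla f(x_k)\|^2$. Then
\[
\cE\le820+60070\,\cD .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider an epoch with $\varepsilon\le1/14$. Since $T'\varepsilon\ge80P+2D\ge1$, we have $B\le2T'\varepsilon\le T'/7$. Hence
\begin{equation}\label{eq:K}
K\ge1,\qquad KB\ge\frac{T'}{14},\qquad\frac1{28\varepsilon}\le K\le\frac1{7\varepsilon}.
\end{equation}
The epoch takes at most $6KB+2DK\le7KB\le T'$ iterations. The budgets add up to at most $T$, and $\varepsilon(2^{-j}T)\to\infty$, so the algorithm stops within $T$ iterations.

The projection gives $\ip{g_k}{x_{k+1}-x_k}\le-d_{k+1}^2/\eta$. By smoothness and Young's inequality,
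\begin{equation}\label{eq:descent}
\frac2\eta\big(f(x_{k+1})-f(x_k)\big)\le-\Big(\frac1{\eta^2}-\frac1\eta\Big)d_{k+1}^2+\|g_k-\nabla f(x_k)\|^2 .
\end{equation}
Summing gives $159600\,\cD\le800+\cE$. Lemma~\ref{lem:error} then yields $\cD\le1/60$ and $\cE\le2000$. Partial sums of \eqref{eq:descent} give $\E f(x_k)-f^*\le1+\eta\cE/2\le7/2$ for every $k$.

If the epoch is unsuccessful, some iterate lies on the boundary of $\cX$. Then $\sum_kd_k^2\ge1/(4\varepsilon K)\ge7/4$ by Cauchy--Schwarz. By Markov's inequality this has probability at most $1/100$. If the epoch is successful, then $\|g_k\|=d_{k+1}/\eta$ for all $k$. Therefore
\[
\E\Big[\mathbf 1_{\rm success}\,\frac1K\sum_{k=0}^{K-1}\|\nabla f(x_k)\|^2\Big]\le\frac{2\cD/\eta^2+2\cE}{K}\le28\cdot10^4\,\varepsilon .
\]
If instead $\varepsilon>1/14$, the output $x_0$ satisfies $\|\nabla f(x_0)\|^2\le2\le28\varepsilon$.

Epoch $j$ uses fresh samples and is reached with probability at most $100^{1-j}$. Each term of \eqref{eq:eps} is proportional to $T^{-a}$ for some $a\le1$, so $\varepsilon(2^{-j}T)\le2^j\varepsilon(T)$. Consequently
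\[
\E\|\nabla f(\hat x)\|^2\le28\cdot10^4\,\varepsilon(T)\sum_{j\ge1}100^{1-j}2^j\le6\cdot10^5\,\varepsilon(T).
\]
In the same way $\E f(\hat x)-f^*\le\frac72\sum_{j\ge1}100^{1-j}\le4$.
\end{proof}

\begin{remark}
Under the assumptions of \cite{ZB}, take $\alpha=2$, $\beta=1$, and $\sigma_0$ large enough for the similar-costs choice. Option~1 then gives $\cO(\sqrt{p/(nT)}+n/T)$ with constants independent of the graph, a bounded optimality gap, and zero consensus error. These are the counterparts, for our output, of the three conclusions of \cite[Theorem~1]{ZB} with powerball exponent $\gamma=1$.
\end{remark}

\begin{remark}
We compare with $\gamma=1$ because the statement in \cite{ZB} fails for $\gamma<1$. The underlying bias is also noted in \cite{zoom}. Take $p=1$ and $F_i=x^2/2-\xi x$, where $\xi=2$ with probability $1/3$ and $\xi=-1$ otherwise. With central differences, the mean powerball direction is $d(x)=\E[\sgn(x-\xi)|x-\xi|^\gamma]$. It satisfies $d(0)=(2-2^\gamma)/3>0$ and $|d(x)-d(0)|\le2|x|^\gamma$. The stated gradient and consensus bounds would give $\frac1{nT}\sum_{i,k}\E x_{i,k}^2\to0$. The network average would then obey $\E\bar x_T=\bar x_0-\sqrt{nT}\,(d(0)+o(1))$, contradicting the stated bound on $\E f(\bar x_T)$.

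In the norm $\|\cdot\|_{1+\gamma}$ used in \cite{ZB}, our gradient bound holds with the extra factor $p^{(1-\gamma)/(1+\gamma)}$, by H\"older's inequality. Theorem~\ref{thm:lower}(a) shows that this factor cannot be removed.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $m\ge2$, $\alpha\in(1,2]$, $\beta\in[0,1]$ and $\sigma,\sigma_0,G_0>0$. There are $c>0$, depending only on $m$, and $\kappa_0>0$, depending only on the fixed parameters, with the following property. Let $\kappa=p/(nT)\le\kappa_0$, and let a randomized $m$-point method output $\hat x$ after $T$ iterations. Then each bound below holds on some instance with identical agents that satisfies Assumptions~\ref{as:gap}--\ref{as:noise}:
\begin{enumerate}
\item[(a)] $\E\|\nabla f(\hat x)\|_{1+\gamma}^2\ge c\,p^{\frac{1-\gamma}{1+\gamma}}\sigma_0^2\kappa^{2-\frac2\alpha}$ for all $\gamma\in[0,1]$;
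\item[(b)] $\E\|\nabla f(\hat x)\|^2\ge c\,(\sigma^\beta\kappa)^{\frac2{4-\beta}}$;
\item[(c)] $\E\|\nabla f(\hat x)\|^2\ge c\,(\sigma^{2\beta}\kappa)^{\frac1{3-\beta}}$, provided $m=2$ and $nT\le p^2$.
\end{enumerate}
\end{theorem}

A single machine that processes $nT$ samples in sequence can simulate the network, so we prove the bounds for such a machine. Each sample contains a Bernoulli variable $b$ with mean $q$, and is called \emph{active} if $b=1$. We need three lemmas. The first is an application of the van Trees argument \cite{GL}.

Let $\varphi$ be the density $\prod_{j=1}^p\sqrt p\cos^2(\pi\sqrt p\,z_j/2)$ on the cube $\mathcal C=[-p^{-1/2},p^{-1/2}]^p$. Extended by zero, it is continuously differentiable. Its score $\nabla\log\varphi$ has mean zero and covariance $\pi^2pI$.

\begin{lemma}\label{lem:vt}
Let $v,\zeta_1,\dots,\zeta_{nT}$ have density $\varphi$ and let $b_1,\dots,b_{nT}$ be Bernoulli with mean $q$, all independent. At time $t$ a method chooses $m$ linear functionals and observes $b_t$. If $b_t=1$, it also observes their values at $v+\nu\zeta_t$, where $\nu>0$. If $mq\le\kappa\nu^2$, then every estimate $\hat v\in\mathcal C$ has $\E\|\hat v-v\|^2\ge1/20$.
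\end{lemma}
\begin{proof}
Fix the random choices of the method. We may assume that an active sample reveals $E_t^\top(v+\nu\zeta_t)$, where $E_t$ has $\min\{m,p\}$ orthonormal columns determined by the past. The joint density $\mathsf p$ of $v$ and the observations is continuously differentiable in $v$ and vanishes for $v\in\partial\mathcal C$. Integration by parts gives $\E\ip{\hat v-v}{\nabla_v\log\mathsf p}=p$.

The vector $\nabla_v\log\mathsf p$ is the sum of $\nabla\log\varphi(v)$ and the terms
\[
-b_t\,\nu^{-1}E_tE_t^\top\,\E\big[\nabla\log\varphi(\zeta_t)\mid E_t,\,E_t^\top\zeta_t\big].
\]
Each such term has mean zero given $v$ and the past, and second moment at most $qm\pi^2p/\nu^2$. So $\E\|\nabla_v\log\mathsf p\|^2\le\pi^2p^2+nTqm\pi^2p/\nu^2\le2\pi^2p^2$. Cauchy--Schwarz finishes the proof.
\end{proof}

For an integer $J\ge1$, a \emph{$(J,q)$-instance} is a sample function $\bar F$, with mean $\bar f$ and a starting point $\bar x_0$, such that for a fixed absolute constant $C_0$:
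\begin{itemize}
\item every sample is $(C_0/q)$-smooth;
\item $\bar f(\bar x_0)-\inf\bar f\le C_0J$ and $\|\nabla\bar f(\bar x_0)\|\le C_0$;
\item the noise vanishes at $\bar x_0$ and has norm at most $C_0(Jb/q+\sqrt J)$ everywhere.
\end{itemize}
We take $C_0$ large enough for the two constructions below.

\begin{lemma}\label{lem:scale}
Let $\varepsilon>0$ be sufficiently small in terms of $\beta,\sigma,G_0$. Put $q=\frac12\sigma^\beta\varepsilon^{\beta/2}$ and $J=\lfloor q/\varepsilon\rfloor$. Then $q\le1$ and $J\ge q/(2\varepsilon)$. For any $(J,q)$-instance, $F(x,\xi)=\bar F(\bar x_0+\sqrt{qJ}(x-x_0),\xi)/(C_0J)$ satisfies Assumptions~\ref{as:gap}--\ref{as:noise}. At corresponding points, $\|\nabla f\|^2\ge\varepsilon\|\nabla\bar f\|^2/C_0^2$.
\end{lemma}
\begin{proof}
The bounds on $q$ and $J$ hold because $q=1/2$ or $q\to0$, and $q/\varepsilon\to\infty$, as $\varepsilon\to0$. The rescaled smoothness constant and gap are at most $1$. Gradients are multiplied by $\sqrt{q/J}/C_0$, and $\varepsilon\le q/J\le2\varepsilon$. This gives the last claim and $\|\nabla f(x_0)\|\le\sqrt{2\varepsilon}\le G_0$.

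The noise vanishes at $x_0$ and has norm at most $b\varepsilon^{-1/2}+\sqrt q$. For $\beta>0$, its moment of order $\beta$ is at most $q\varepsilon^{-\beta/2}+q^{\beta/2}=\sigma^\beta/2+q^{\beta/2}\le\sigma^\beta$. For $\beta=0$ there is nothing to check.
\end{proof}

\begin{lemma}\label{lem:chain}
There are absolute constants $c_0,c_2,p_0>0$ with the following property. Let $p\ge p_0$, $nT\le p^2$, $J\le p^{2/5}$ and $q\le c_2\kappa J^3$. There is a family of $(J,q)$-instances with a common starting point such that every two-point method, on some member, has $\|\nabla\bar f(\hat x)\|\ge c_0/2$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

Fix a smooth cutoff $\chi:\R^p\to[0,1]$, a function of $\|x\|$ with a profile independent of $p$, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
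In (a) and (b), $v$ and $\zeta$ have density $\varphi$, so their norms are at most $1$. The sample is $(b,\zeta)$. A bound that holds on average over $v$ holds for some fixed $v$.

(a) Translate so that $x_0=0$. Put $q=\kappa/m$, $a=\sigma_0q^{1-1/\alpha}/3$ and
\[
F(x)=\tfrac12\|x\|^2-\frac{ab}q\ip{v+\zeta}x .
\]
Then $\nabla f(x)=x-av$, and the noise has norm at most $a(2b/q+1)$. Its $L^\alpha$ norm is at most $3aq^{1/\alpha-1}=\sigma_0$ and its first moment is at most $3a$. All assumptions hold for small $\kappa$, because $a\to0$.

Let $\hat v=\Pi_{\mathcal C}(\hat x/a)$. The coordinates of $\hat v-v$ are at most $2/\sqrt p$ in size, so
\[
\|\nabla f(\hat x)\|_1\ge a\|\hat v-v\|_1\ge\tfrac12a\sqrt p\,\|\hat v-v\|^2 .
\]
Lemma~\ref{lem:vt} with $\nu=1$ gives $\E\|\nabla f(\hat x)\|_1\ge a\sqrt p/40$. Now apply $\|\cdot\|_{1+\gamma}\ge p^{-\gamma/(1+\gamma)}\|\cdot\|_1$ and Jensen's inequality.

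(b) In Lemma~\ref{lem:scale} take $\varepsilon=(\sigma^\beta\kappa/(8m))^{2/(4-\beta)}$. Then $\kappa q=4m\varepsilon^2$, so $\kappa J^2\ge mq$. Let $\|\bar x_0\|=3J$ and
\[
\bar F(x)=\frac{A}{2J}\|x\|^2-\frac bq\,\chi(x/J)\ip{v+J\zeta}x ,
\]
where $A-1$ is an absolute bound on the gradient norm of $\chi(x/J)\ip vx$. For any vector $w$, the function $\chi(x/J)\ip wx$ has value, gradient and Hessian bounded by $CJ\|w\|$, $C\|w\|$ and $C\|w\|/J$. So this is a $(J,q)$-instance.

We have $\|\nabla\bar f(x)\|\ge1$ if $\|x\|\ge J$, and $\nabla\bar f(x)=Ax/J-v$ otherwise. With $\hat v=\Pi_{\mathcal C}(A\hat x/J)$, both cases give $\|\nabla\bar f(\hat x)\|\ge\|\hat v-v\|/2$. Lemma~\ref{lem:vt} with $\nu=J$ yields $\E\|\nabla\bar f(\hat x)\|^2\ge1/80$. Lemma~\ref{lem:scale} gives (b).

(c) Take $\varepsilon=(c_2\sigma^{2\beta}\kappa/32)^{1/(3-\beta)}$, so that $c_2\kappa q^2=8\varepsilon^3$. From $q/(2\varepsilon)\le J\le q/\varepsilon$ we get $q\le c_2\kappa J^3\le8q$. The condition $nT\le p^2$ means $p\ge1/\kappa$. For small $\kappa_0$ we therefore have $p\ge p_0$ and $J\le(8p/c_2)^{1/3}\le p^{2/5}$. Lemmas~\ref{lem:chain} and \ref{lem:scale} give (c).
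\end{proof}

The two theorems combine as follows.

\begin{corollary}
Fix $\alpha,\beta,\sigma,\sigma_0,G_0$. Suppose that $\kappa=p/(nT)$ is sufficiently small and that $(p+D)/T\le\kappa^{2/3}$. Under Assumptions~\ref{as:graph}--\ref{as:noise}, the minimax value of $\E\|\nabla f(\hat x)\|^2$ over $m$-point methods is
\[
\begin{cases}
\Theta\big(\kappa^{\min\{\frac1{3-\beta},\,2-\frac2\alpha\}}\big),&m=2\text{ and }nT\le p^2,\\[4pt]
\Theta\big(\kappa^{\min\{\frac2{4-\beta},\,2-\frac2\alpha\}}\big),&\text{any fixed }m\ge4\text{ and any }p.
\end{cases}
\]
In these regimes, two-point methods attain $\cO(\sqrt{p/(nT)})$ if and only if $\beta=1$ and $\alpha\ge4/3$. Four-point methods attain it if and only if $\alpha\ge4/3$, whatever the value of $\beta$.
\end{corollary}

\section{Conclusions}\label{sec:concl}
For smooth samples, we determined the optimal distributed ZO rate for every uniform noise moment between zero and one. A higher moment is needed only at the starting point, where it contributes one additive term. We have not settled three-point methods, two-point methods with $nT>p^2$, or the optimal form of the term $(P+D)/T$. The algorithm uses known problem constants, exact averaging on a spanning tree, and a smaller difference step than \cite{ZB}. We did not optimize its numerical constants.

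\appendix

\section{Proof of Lemma~\ref{lem:error}}\label{app:error}

A bar over an agent-indexed quantity denotes its average over the agents. Since $B\ge80P$, we have $\lambda\le1/80$ and $\lambda\le\theta\le1$. The vectors $x_k,x_k',c_{i,k}$ are determined before stage $k$, and $\|u\|^2=p$. Hence, for $k\ge1$, an average $\frac1n\sum_i\cA_{i,k}[u\phi_i]$ has conditional variance at most $\lambda\cdot\frac1n\sum_i\E[\phi_i^2\mid\text{past}]$. At stage $0$ the factor is $\lambda/K$. Lemmas~\ref{lem:median} and \ref{lem:soft} and induction on $k$ show that all estimates are square integrable, so $\cE<\infty$.

\medskip\noindent(i) \emph{Finite differences.}
Define $y^\circ_{i,k},m^\circ_{i,k},z^\circ_{i,k}$ by the formulas of the algorithm with $M,Z$ in place of $M_\delta,Z_\delta$, keeping the actual points, probes and control variates. Put $\iota=\delta p^{3/2}/2\le K^{-3/2}/6$. Smoothness gives $\|u\|\,|M_\delta-M|\le\iota$ and $\|u\|\,|Z_\delta-Z|\le2\iota$. Thus
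\[
\|y_{i,k}-y_{i,k}^\circ\|\le\iota,\quad\|m_{i,k}-m_{i,k}^\circ\|\le(2k+1)\iota,\quad\|z_{i,k}-z_{i,k}^\circ\|\le(4k+2)\iota,
\]
and therefore
\begin{equation}\label{eq:fd}
\sum_{k<K}\|g_k-\bar m^\circ_k-\bar z^\circ_k\|^2\le K(6K\iota)^2\le1 .
\end{equation}

\noindent(ii) \emph{The median part.}
Let $V_k$ be the average over agents of $\E(M(x_k)-\ip u{c_{i,k}})^2$, where $c_{i,0}=0$. By Lemma~\ref{lem:median}, $V_0\le6\sigma_0^2+2G_0^2$. For $k\ge1$ and general costs, the same lemma and $p/B\le1/80$ give
\[
V_k\le3\bar\sigma^2+3\Big(3\E d_k^2+\frac pBV_{k-1}+\iota^2\Big)\le3\bar\sigma^2+9\E d_k^2+\tfrac14V_{k-1}+3\iota^2 .
\]
For similar costs, the second bound in \eqref{eq:med1} gives
\[
V_k\le8\bar\sigma^2+4\E d_k^2+4\E\|g_{k-1}-\nabla f(x_{k-1})\|^2 .
\]
In both cases $\sum_{k=1}^{K-1}V_k\le V_0+8K\bar\sigma^2+12\cD+4\cE+1$.

Let $e_k=\bar m^\circ_k-\bar\mu(x_k)$. In Option~1 we have $\theta=1$, so in both options we may read $x_k'=x_{k-1}$ in \eqref{eq:m}. Then $e_k-(1-\theta)e_{k-1}$ is the conditionally centered average of the vectors
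\[
u\big[\theta(M(x_k)-\ip u{c_{i,k}})+(1-\theta)(M(x_k)-M(x_{k-1}))\big].
\]
Hence $\E\|e_k\|^2\le(1-\theta)\E\|e_{k-1}\|^2+\lambda(2\theta^2V_k+6\E d_k^2)$, and $\E\|e_0\|^2\le\lambda V_0/K$. Summing,
\begin{equation}\label{eq:e}
\begin{aligned}
\sum_{k<K}\E\|e_k\|^2&\le\lambda V_0+2\lambda\theta\sum_{k=1}^{K-1}V_k+6\cD\\
&\le3\lambda V_0+16\lambda\theta K\bar\sigma^2+7\cD+\cE/10+1 .
\end{aligned}
\end{equation}

\noindent(iii) \emph{The soft-threshold part.}
Let $H_a(x)$ be the average over agents of $\E[uS_{a\tau}(Z(x))]$. By \eqref{eq:split}, $\bar\mu+H_0=\nabla f$. The telescoping identity
\[
H_0(x_k)=H_k(x_0)+\sum_{t=1}^k\big[H_{k-t}(x_t)-H_{k-t+1}(x_{t-1})\big]
\]
gives $\bar z_k^\circ-H_0(x_k)=r_k+\nu_k-b_k$. Here $r_k$ is the stage-$0$ term of $\bar z_k^\circ$ minus $H_k(x_0)$. The vector $\nu_k$ is the sum of the other terms of $\bar z_k^\circ$, each centered given its past. Finally,
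\[
b_k=\sum_{t=1}^k\big[H_{k-t+1}(x_t')-H_{k-t+1}(x_{t-1})\big].
\]

For $r_k$, use \eqref{eq:ZA} and $\E\|A(x_0)\|^\alpha\le(2\sigma_0)^\alpha$. Its variance is at most $(\lambda/K)\tau_0^{2-\alpha}(2\sigma_0)^\alpha$. Clipping changes $S_{k\tau}(Z)$ by at most $\tau_0^{1-\alpha}|Z|^\alpha$, and $\E_u|Z|^{2\alpha}\le3\|A(x_0)\|^{2\alpha}$. Bessel's inequality, applied conditionally on the samples, gives $\|\E r_k\|\le\sqrt3\,\tau_0^{1-\alpha}(2\sigma_0)^\alpha$. By the choice of $\tau_0$,
\begin{equation}\label{eq:r}
\sum_{k<K}\E\|r_k\|^2\le16K\sigma_0^2(\lambda/K)^{2-2/\alpha}.
\end{equation}

For fixed $k$, the summands of $\nu_k$ are martingale differences. By \eqref{eq:slices}, $\E|Z(x)|\le2\bar\sigma$ and Lemma~\ref{lem:soft}, for $x,x'\in\cX$,
\[
\sum_{a\ge0}\E\big(S_{a\tau}(Z(x))-S_{(a+1)\tau}(Z(x'))\big)^2\le4\tau\bar\sigma+\frac{240}\theta\|x-x'\|^2 .
\]
Summing first over $k$ and then over the stage $t$ gives
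\begin{equation}\label{eq:nu}
\sum_{k<K}\E\|\nu_k\|^2\le4\lambda\theta K\bar\sigma^2+240\cD .
\end{equation}

\noindent(iv) \emph{The delay.}
In Option~2, $b_k=0$. In Option~1, Lemma~\ref{lem:soft}, averaged over the agents, gives on every sample path
\[
\|b_k\|\le\sqrt{10}\sum_{t=1}^kw^{(t)}_{k-t+1}d_t ,
\]
where each sequence $w^{(t)}$ is nonincreasing with sum at most $12$. These sequences depend on $t$, so the sum is not a convolution. We use the Hardy--Littlewood maximal inequality \cite{HL}: if $(a_k)$ is nonnegative and finitely supported, and $a_t^*=\sup_{l\ge1}\frac1l\sum_{k=t}^{t+l-1}a_k$, then $\sum_t(a_t^*)^2\le4\sum_ka_k^2$.

Take $a_k=\|b_k\|$ for $1\le k<K$ and $a_k=0$ otherwise. Summation by parts gives
\[
\sum_{l\ge1}w_l^{(t)}a_{t+l-1}\le a_t^*\sum_{l\ge1}l\,(w_l^{(t)}-w_{l+1}^{(t)})\le12a_t^* .
\]
Therefore $\sum_ka_k^2\le12\sqrt{10}\sum_td_ta_t^*\le24\sqrt{10}\,(\sum_td_t^2)^{1/2}(\sum_ka_k^2)^{1/2}$, and so
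\begin{equation}\label{eq:b}
\sum_{k<K}\E\|b_k\|^2\le5760\cD .
\end{equation}

\noindent(v) \emph{Collecting terms.}
Let $\kappa'=p/(nT')$. Then $\kappa'\le1$, $\lambda\le\kappa'/\varepsilon$, and $\lambda/K\le14\kappa'$ by \eqref{eq:K}. Also $\bar\sigma^2\le2\sigma_0^2+2\sigma^{2\beta}\varepsilon^{\beta-1}$. By \eqref{eq:eps},
\begin{align*}
\sigma_0^2\kappa'&\le\varepsilon^2,&\sigma^{2\beta}\kappa'&\le\varepsilon^{3-\beta}&&\text{in Option 1},\\
\sigma_0^2\kappa'^2&\le\varepsilon^3,&\sigma^{2\beta}\kappa'^2&\le\varepsilon^{4-\beta}&&\text{in Option 2}.
\end{align*}
In both options $\lambda\theta\bar\sigma^2\le4\varepsilon$. Using \eqref{eq:eps} again and $K\varepsilon\le1/7$,
\[
3\lambda V_0\le36,\qquad20\lambda\theta K\bar\sigma^2\le12,\qquad16K\sigma_0^2(\lambda/K)^{2-2/\alpha}\le32 .
\]
The error $g_k-\nabla f(x_k)$ is a sum of five vectors, bounded in \eqref{eq:fd}--\eqref{eq:b}. Hence $\cE\le5(82+6007\cD+\cE/10)$, which is the claim. \qed

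\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

We use a randomly rotated chain as in \cite{Carmon}, rarely informative samples as in \cite{Arjevani}, and linear Gaussian noise as in \cite{Duchi}. In addition, link $j$ stays hidden until the method finds a point of a unit ball that is well correlated with a random vector $v_j$. Each link therefore requires a new estimation problem in dimension $\lfloor p/2\rfloor$. Apart from $p,n,T,\kappa,J,q,b$ and $\chi$, the notation is local to this appendix.

\medskip\noindent(i) \emph{The chain.}
Let $d=\lfloor p/2\rfloor$ and $x=(y,z)\in\R^d\times\R^{p-d}$. Take orthonormal $w_1,\dots,w_J\in\R^{p-d}$ and a matrix $V=[v_1,\dots,v_J]\in\R^{d\times J}$. Call $V$ \emph{regular} if its singular values lie in $[1/2,2]$. Steps (i)--(iii) assume that $V$ is regular.

Fix a smooth $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Psi'>0$ on $(0,1)$. Fix a smooth $\Gamma$ with $0\le\Gamma'\le1$ that vanishes exactly on $(-\infty,1/100]$. For $j\in[J]$ put
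\begin{gather*}
\rho=\frac y{\sqrt{1+\|y\|^2}},\quad t_j=\ip{v_j}\rho,\quad s_j=\ip{w_j}z,\quad\psi_j=\Psi(s_j-2),\quad\phi_j=\Psi\Big(\frac{s_j+3}6\Big),\\
\omega_j=\psi_{j-1}(1-\psi_j),\qquad\Omega=\sum_j\omega_j,\qquad U=\sum_j\omega_j\big(t_j+\Gamma(t_j)\phi_j\big),
\end{gather*}
where $\psi_0=1$ and $\psi_{J+1}=0$. Define
\begin{equation}\label{eq:h}
\begin{aligned}
h(x)={}&\sqrt{1+\|y\|^2}+\Big(1+\sum_j(-1-s_j)_+^2\Big)^{1/2}\\
&-\sum_j\Big[A\Psi\Big(\frac{s_j-1}3\Big)+\psi_{j+1}\phi_j\Big]-\frac{2U}{1+\Omega}.
\end{aligned}
\end{equation}

Each $\omega_j$ is nonnegative with bounded Hessian in $s$, so $\|\nabla\omega_j\|^2\le C\omega_j$. Each variable occurs in at most two summands of $U$ and of $\Omega$, and $|t_j|\le2$. As functions of $(s,t)$, both $U$ and $\Omega$ therefore have size at most $C\Omega$, gradient norm at most $C\sqrt\Omega$, and Hessian norm at most $C$. It follows that $U/(1+\Omega)$ has bounded value, gradient and Hessian. The same holds in the variable $x$, because $x\mapsto(s,t)$ has bounded first and second derivatives. We can thus fix an absolute constant $A$ such that
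\begin{equation}\label{eq:push}
\partial h/\partial s_j\le-1\quad\text{whenever }s_j\in[2,3].
\end{equation}

The two square roots in \eqref{eq:h} are $1$-Lipschitz and $1$-smooth, and their radial derivatives are nonnegative. The bracketed sum has bounded partial derivatives and a bounded tridiagonal Hessian in $s$. In the second line of \eqref{eq:h}, the derivative in $s_j$ vanishes for $|s_j|\ge4$. Finally, the Jacobian $\rho'$ satisfies $\|\rho'(y)y\|\le1$. Consequently $h$ is $C$-smooth and
\begin{equation}\label{eq:hb}
|h(x)|\le C(J+\|x\|),\qquad\|\nabla h(x)\|\le C\sqrt J,\qquad\ip x{\nabla h(x)}\ge-CJ .
\end{equation}

\noindent(ii) \emph{The gradient is large until the last link is reached.}
Let
\[
c_0=\min\Big\{\frac18,\ \Gamma\Big(\frac1{64}\Big)\min_{|s|\le2}\frac{d}{ds}\Psi\Big(\frac{s+3}6\Big)\Big\}>0 ,
\]
and note that $\Gamma(1/64)\le1$. We claim that $s_J<2$ implies $\|\nabla h\|\ge c_0$. Suppose instead that $s_J<2$ and $\|\nabla h\|<c_0$.

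By \eqref{eq:push}, no $s_j$ lies in $[2,3]$. So all $\psi_j$ and $\omega_j$ are locally constant with values in $\{0,1\}$, and every term of $h$ has nonpositive partial derivatives in $s$. If some $s_j\le-2$, the second square root alone has gradient norm at least $1/\sqrt2$. Hence all $s_j>-2$. If $\psi_j=0$ and $\psi_{j+1}=1$, the term $\psi_{j+1}\phi_j$ gives $\partial h/\partial s_j\le-c_0$. So $(\psi_j)$ is nonincreasing. Since $\psi_0=1$ and $\psi_J=0$, exactly one index $j$ has $\omega_j=1$. We have $|s_j|<2$ and $\Omega=1$.

Now $\nabla_yh=\rho-a\rho'v_j$ with $a=1+\Gamma'(t_j)\phi_j\in[1,2]$. The symmetric matrix $\rho'$ has smallest eigenvalue $\ell=(1-\|\rho\|^2)^{3/2}$, and $\rho'\rho=\ell\rho$. If $\|\rho\|\le1/4$, then $\|\nabla_yh\|\ge\ell/2-1/4>1/8$. So $\|\rho\|>1/4$. Taking the inner product of $\nabla_yh$ with $\rho$ gives
\[
a\ell t_j\ge\|\rho\|(\|\rho\|-1/8)\ge1/32 .
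\]
Hence $t_j\ge1/64$. The term $\Gamma(t_j)\phi_j$ then gives $\partial h/\partial s_j\le-c_0$, a contradiction.

\medskip\noindent(iii) \emph{The instance.}
Let $R=C_1J$, where the absolute constant $C_1\ge1$ is so large that, by \eqref{eq:hb}, the radial derivative of $h$ is at least $-c_0/2$ for $\|x\|\ge R/2$. Let $\zeta\sim\mathcal N(0,I_{p+1}/d)$ and $\tilde\zeta=\zeta\mathbf 1\{\|\zeta\|\le4\}$, which has mean zero. Take $\|\bar x_0\|=3R$ and
\begin{equation}\label{eq:inst}
\bar F(x)=\frac{A'}R\Big(\|x\|-\frac R2\Big)_+^2+\frac bq\,\chi(x/R)\Big[h(x)+J\ip{\tilde\zeta}{(x,R)}\Big].
\end{equation}
For $\|x\|\ge R$, \eqref{eq:hb} bounds the radial derivative of $\chi(x/R)h(x)$ below by $-C$. Choose the absolute constant $A'$ so that $\|\nabla\bar f\|\ge1$ there. For $\|x\|\le R/2$ we have $\nabla\bar f=\nabla h$. For $R/2<\|x\|<R$ we have $\nabla\bar f=\nabla h+ax/\|x\|$ with $a\ge0$, so $s_J<2$ implies $\|\nabla\bar f\|^2\ge c_0^2-c_0a+a^2\ge3c_0^2/4$. Thus
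\begin{equation}\label{eq:large}
\|\nabla\bar f(x)\|\ge c_0/2\quad\text{unless }\|x\|\le R\text{ and }s_J\ge2 .
\end{equation}

On $\|x\|\le2R$, the bracket in \eqref{eq:inst} has size at most $CJR$, has gradient norm at most $CJ$, and is $C$-smooth. Its product with $\chi(x/R)$ is therefore $C$-smooth with gradient norm at most $CJ$. The mean of this product has size at most $CJ$ and gradient norm at most $C\sqrt J$. The product vanishes near $\bar x_0$. So \eqref{eq:inst} is a $(J,q)$-instance.

\medskip\noindent(iv) \emph{A surrogate run.}
Draw the orthonormal frame $(w_j)$ uniformly, and independently draw i.i.d.\ $v_j\sim\mathcal N(0,I_d/d)$. Since $\E\|V^\top V-I\|_F^2=J(J+1)/d$ and $J\le p^{2/5}$, the matrix $V$ is regular with probability $1-o(1)$. Here and below, $o(1)$ refers to $p\to\infty$, uniformly under the hypotheses of the lemma.

Let $Q=\lfloor c_1dJ^2\rfloor$, with an absolute constant $c_1>0$ fixed in step (v). The expected number of active samples is $qnT\le c_2pJ^3$. For small $c_2$ and large $p$, their number is at most $JQ$ with probability at least $3/4$. Condition on an activity pattern with this property and on the random choices of the method. Inactive samples return a known function. Divide the active samples into at most $J$ consecutive blocks of at most $Q$ samples each.

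Let $h_j$ be obtained from \eqref{eq:h} by setting $s_l=0$ for all $l\ge j$ and deleting the term $\Gamma(t_j)\phi_j$. Inspection of \eqref{eq:h} shows that
\begin{equation}\label{eq:agree}
h_j(x)=h(x)\quad\text{if }t_j\le1/100\text{ and }|s_l|\le1\text{ for all }l\ge j .
\end{equation}
Moreover $h_j(x)=h_j^0(x)-\ip{v_j}{a_j(x)}$, where $h_j^0$ and $a_j$ depend only on $(v_l,w_l)_{l<j}$. Explicitly, $a_j=2\psi_{j-1}\rho/(1+\Omega)$, evaluated with $s_l=0$ for $l\ge j$. This map is bounded by $2$ and is $C$-Lipschitz, whether or not $V$ is regular.

In the \emph{surrogate run}, samples in block $j$ are answered by \eqref{eq:inst} with $h_j$ in place of $h$ and $\zeta$ in place of $\tilde\zeta$. We show that, with probability $1-o(1)$, the conditions in \eqref{eq:agree} hold at all its active queries with $\|x\|\le2R$. Other queries return known values.

Until the end of block $j$, the surrogate run does not use $w_j,\dots,w_J$. Given the run so far and $w_1,\dots,w_{j-1}$, each of these vectors is uniform on the unit sphere of a subspace of dimension at least $p/4$. The spherical cap bound gives $\Pr(|s_l|>1)\le2e^{-p/(32R^2)}$ for each such query and each $l\ge j$. The same bound applies to $s_J$ at the output, when $\|\hat x\|\le R$. There are at most $3p^2J$ such events, and $R^2\le Cp^{4/5}$. Their union has probability $o(1)$.

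\medskip\noindent(v) \emph{Two values reveal little about $v_j$.}
Consider a sample in block $j$ with query points $x,x'$. We may assume that both have norm at most $2R$, since replacing a point outside this ball by the origin only adds information. Given $(v_l,w_l)_{l<j}$, the answers are determined by
\[
J\ip\zeta{(x,R)}-\ip{v_j}{a_j(x)}\quad\text{and}\quad J\ip\zeta{(x',R)}-\ip{v_j}{a_j(x')}.
\]
For real $r,r'$ let $X=r(x,R)+r'(x',R)$. Then $R|r+r'|\le\|X\|$ and $|r'|\,\|x-x'\|\le3\|X\|$. Hence
\[
\|ra_j(x)+r'a_j(x')\|\le2|r+r'|+C|r'|\,\|x-x'\|\le C_2\|X\|
\]
for an absolute constant $C_2$. This is the step that requires two points. It shows that a linear map $\mathsf M$ of norm at most $C_2$, defined on the span of $(x,R)$ and $(x',R)$, sends these vectors to $a_j(x)$ and $a_j(x')$.

Let $e$ range over an orthonormal basis of this span. The answers are functions of the numbers $\ip{v_j}{\mathsf Me/J}-\ip\zeta e$. These are at most two linear measurements of $v_j$, with measurement vectors of norm at most $C_2/J$ and independent $\mathcal N(0,1/d)$ errors.

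The vector $v_j$ is independent of the surrogate run before block $j$. Condition on that run, on $(v_l,w_l)_{l<j}$, and on the measurements made so far in block $j$. Each measurement vector $\mathsf a$ is determined by the past. So $v_j$ is conditionally Gaussian, with some mean $\mu$ and covariance
\[
\Sigma=\frac1d\Big(I+\sum\mathsf a\mathsf a^\top\Big)^{-1},\qquad\frac1d\Big(I-\sum\mathsf a\mathsf a^\top\Big)\preceq\Sigma\preceq\frac1dI .
\]
With $c_1=10^{-5}/(2C_2^2)$, we get $\tr\Sigma\ge1-2QC_2^2/(dJ^2)\ge1-10^{-5}$.

The quantity $\|\mu\|^2+\tr\Sigma$ is the conditional mean of $\|v_j\|^2$. It is thus a martingale with mean $1$ and variance at most $2/d$. By Doob's maximal inequality, with probability at least $1-C/d$ it stays below $1+10^{-5}$ throughout the block, and then $\|\mu\|\le1/200$ throughout. Whenever $\|\mu\|\le1/200$, each point of the next query has $t_j>1/100$ with conditional probability at most $e^{-d/80000}$, because $\|\rho\|\le1$. A union bound over all blocks and queries gives failure probability at most $CJ/d+2p^2e^{-d/80000}=o(1)$.

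\medskip\noindent(vi) \emph{Conclusion.}
Gaussian concentration gives $\Pr(\|\zeta\|>4)\le e^{-2d}$ for $d\ge2$, so with probability $1-o(1)$ no sample is truncated. Outside the exceptional events above, \eqref{eq:agree} and induction over the samples show that the true and surrogate runs coincide. Their common output then satisfies $\|\nabla\bar f(\hat x)\|\ge c_0/2$ by \eqref{eq:large}.

Thus, with probability at least $3/4-o(1)\ge1/2$, the matrix $V$ is regular and the true output has gradient norm at least $c_0/2$. Averaging over $V$ and $(w_j)$ yields a fixed instance with regular $V$ on which this gradient bound holds with probability at least $1/2$. \qed

\end{document}
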